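# Two glass transitions in extensive-rank symmetric matrix denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the posterior of a sign matrix $X$ of size $N\times M$, with $M\approx\alpha N$, given a noisy observation of $XX^\top$ at signal-to-noise ratio $\lambda$. Barbier, Camilli, Ko and Okajima conjectured from simulations that a dynamical glass phase precedes the transition at which $X$ becomes recoverable. We prove that this phase exists for all large $\alpha$, locate its onset to leading order, and show that it consists of two distinct phases. At equilibrium, the Metropolis dynamics forgets the columns of $X$ in a bounded number of sweeps if $1\le\lambda\le(2-\varepsilon)\ln\alpha$. It takes time $e^{\Theta(N)}$ if $(2+\varepsilon)\ln\alpha\le\lambda\le(4-\varepsilon)^\alpha$, and time at least $e^{N^2}$ if $\lambda\ge(4+\varepsilon)^\alpha$. From the first threshold up to $(16-\varepsilon)^\alpha$, the posterior is shattered into $e^{\Theta(N^2)}$ clusters. Beyond the second, simulated tempering from a random start needs $2^{(1/2-\varepsilon)NM}$ steps to find the signal, even without noise.

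## I. Introduction

Bayesian inference in high dimension raises two questions: what the posterior knows about the signal, and whether it can be explored in reasonable time. The usual obstruction to exploring it is glassiness. The posterior breaks into exponentially many clusters that a local Markov chain cannot leave.

We study this phenomenon for the denoising of a matrix of extensive rank. The signal $X$ is uniform on $\{\pm1\}^{N\times M}$, with $M=\lfloor\alpha N\rfloor$, and the data are
$$Y=XX^\top+\sigma Z,\qquad \sigma^2=N/\lambda. \tag{1}$$
Here $Z$ is symmetric with independent entries $Z_{ij}\sim\mathcal N(0,1+\delta_{ij})$, $i\le j$. Up to a rescaling, this is the model of [1] with Rademacher prior. The columns of $X$ are called patterns.

**What is understood: finitely many patterns.** At bounded rank there are $O(N)$ unknowns, and free energy barriers are of order $N$. Mixing times of Langevin dynamics have been analysed rigorously in rank-one models [2].

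**The challenge: extensively many patterns.** At extensive rank there are $\Theta(N^2)$ unknowns, organised in rows and columns of length $\Theta(N)$. The simulations of [1] show that, past some value of $\lambda$, a Monte Carlo chain started at $X$ stays near it, while a chain started at random gets stuck elsewhere. The phase diagram conjectured there has a spinodal line, where the informative state appears, and a dynamical glass phase. Whether the two begin together was left open.

We determine this dynamical phase diagram at large $\alpha$. Three simple counts explain its thresholds.

- A spin flips at a rate close to $e^{-\lambda/2}$, and a row has $\alpha N$ spins but only $N$ constraints. Thermal flips can renew the forces on a row until $\lambda\approx2\ln\alpha$.
- A row carries $M\ln2$ nats and enters $N$ observations, each worth about $\frac12\ln\lambda$. It can be replaced as a whole until $\lambda\approx4^\alpha$.
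- Each observation is shared by two rows. The whole matrix can therefore be replaced until $\lambda\approx16^\alpha$, which is the scale of the denoising-factorisation transition predicted in [1].

The main difficulty is that the other rows can react. A vanishing fraction of their spins suffices to cancel the energy cost of a damaged row, so the barrier confining that row is a free energy barrier.

## II. Bayesian setting, related literature and main contributions

Latin indices label rows and Greek indices label columns. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm. For a vector or matrix, $|\cdot|$ is the number of nonzero entries. For an orthogonal projection $P$, we write $P^\perp=I-P$.

The limit $N\to\infty$ is taken with all other parameters fixed, and "w.h.p." means with probability tending to one. The constants $c,C>0$ are absolute, while $c_*,C_*>0$ may depend on $(\varepsilon,\alpha,\lambda)$. Integer parts are omitted.

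### A. Posterior and dynamics

For $\beta\ge0$ let
$$\pi_\beta(x)=\frac1{\mathcal Z_\beta}\exp\Big(-\frac{\beta}{4N}\|Y-xx^\top\|^2\Big),\qquad x\in\{\pm1\}^{N\times M}.$$
The posterior is $\pi=\pi_\lambda$. By the Nishimori identity, $(Y,X)$ has the same law as $(Y,x)$ with $x\sim\pi$. All these measures are invariant under signed permutations $\Pi$ of the columns, so we use the distance
$$d(x,x')=\min_\Pi|x\Pi-x'|.$$

In the Metropolis dynamics, each entry attempts a flip at rate one, and the move $x\to x'$ is accepted with probability $\min\{1,\pi(x')/\pi(x)\}$. One unit of time is one sweep. We start from $x(0)=X$. This is the informative initialisation of [1], and given $Y$ it is also an equilibrium initialisation.

Memory of the patterns is measured through the overlap matrix:
$$\mathcal Q(t)=\frac1M\,\mathbb E\sum_{\mu,\nu\le M}\Big(\frac{X_\mu\cdot x_\nu(t)}{N}\Big)^4. \tag{2}$$
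This quantity ignores the labels and signs of the patterns. It is $1+o(1)$ when $x(t)=X\Pi$, and $o(1)$ for independent sign matrices.

### B. Related works

**Extensive-rank inference.** The statics of the model were studied by mean-field methods in [1,3] and through low-degree polynomials in [4]. A decimation scheme was proposed in [5]. Without noise, efficient factorisation is known for $M=O(\sqrt N)$ [6,7]. We know of no published rigorous result on the posterior dynamics for a discrete prior at extensive rank.

**Glassy dynamics.** Glassiness of matrix models was studied in [8], and its role in inference in [9]. The identification of melting with equilibrium dynamics is developed in [10]. Proofs of shattering by planting go back to [11], and shattering is known for $p$-spin models with large $p$ [12,13]. Our construction of clusters from a barrier estimate follows [12]. Slow tempering at a first-order transition was proved for the Potts model in [14].

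### C. Organisation and main contributions

Section III states the results.

*(i)* Theorem 1 identifies three regimes of relaxation, with matching bounds on the two thresholds between them. The second threshold is absent from the diagram conjectured in [1].

*(ii)* Theorem 2 proves shattering. To leading order, it begins where the informative state becomes stable.

*(iii)* Theorem 3 bounds the running time of tempering from a random start.

Section IV proves the upper bounds on the relaxation time. Section V derives everything else from two barrier estimates, which are proved in Appendices A to D.

## III. The dynamical phase diagram

Throughout, $\varepsilon\in(0,1/2)$ and $\alpha\ge\alpha_0(\varepsilon)$, where $\alpha_0$ is sufficiently large and does not depend on $\lambda$.

**Theorem 1 (Relaxation).**

1. If $1\le\lambda\le(2-\varepsilon)\ln\alpha$, then $\limsup\mathcal Q(\alpha)\le\varepsilon$.
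2. If $(2+\varepsilon)\ln\alpha\le\lambda\le(4-\varepsilon)^\alpha$, then $\liminf\mathcal Q(e^{c_*N})\ge1-\varepsilon$ and $\limsup\mathcal Q(e^{C_*N})\le\varepsilon$.
3. If $\lambda\ge(4+\varepsilon)^\alpha$, then $\liminf\mathcal Q(e^{N^2})\ge1-\varepsilon$.

**Theorem 2 (Shattering).** Let $(2+\varepsilon)\ln\alpha\le\lambda\le(16-\varepsilon)^\alpha$. W.h.p. there are disjoint sets $\mathcal C_1,\mathcal C_2,\dots$, determined by $Y$ and invariant under signed permutations, with the following properties.

1. Their total posterior mass is $1-o(1)$.
2. Each has mass at most $e^{-c_*N^2}$ and $d$-diameter at most $\varepsilon N^2$.
3. Their mutual distances are at least $c_*N$.
4. The points outside them but within distance $c_*N$ of them have total mass at most $e^{-c_*N}$.

If also $\lambda\ge(4+\varepsilon)^\alpha$, then $N$ can be replaced by $N^2$ in properties 3 and 4.

Neither threshold can be lowered at leading order, because such clusters would trap the dynamics for longer than Theorem 1 allows.

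For the last result, put $E_2=N^2/\alpha^{100}$. A *tempering chain* is a discrete-time Markov chain on pairs $(\beta,x)$, chosen as a function of $Y$, that satisfies two conditions. It has a stationary law $w(d\beta)\pi_\beta(x)$ with $w(\{0\})\ge e^{-N^2}$, and each step changes at most $E_2$ entries of $x$. Updates of entire rows or columns are thus allowed.

**Theorem 3 (Tempering).** Let $(4+\varepsilon)^\alpha\le\lambda\le\infty$. Start any tempering chain at $\beta=0$ with $x$ uniform. W.h.p. it satisfies $d(x,X)\ge E_2$ during its first $2^{(1/2-\varepsilon)NM}$ steps.

**Summary and phase diagram.**

| Signal-to-noise ratio | Posterior | Relaxation time |
|---|---|---|
| $1$ to $(2-\varepsilon)\ln\alpha$ | not shattered | at most $\alpha$ |
| $(2+\varepsilon)\ln\alpha$ to $(4-\varepsilon)^\alpha$ | $e^{\Theta(N^2)}$ clusters, escaped one row at a time | $e^{\Theta(N)}$ |
| $(4+\varepsilon)^\alpha$ to $(16-\varepsilon)^\alpha$ | $e^{\Theta(N^2)}$ clusters at distance $\Theta(N^2)$ | at least $e^{N^2}$ |

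## IV. Multiscale analysis of relaxation

We first record a bound on the mass of a typical point. Let $\varphi_s$ be the centred Gaussian density with covariance $s^2I$.

**Lemma 1.** Let $s$ be uniform on $K$ values and $y=F(s)+z\in\mathbb R^n$, with $z$ standard Gaussian and $n\to\infty$. If $V\ge1$ and $\|y\|^2\le4Vn$ w.h.p., then the posterior mass of $s$ is w.h.p. at most $K^{-1}(CV)^{n/2}$.

*Proof.* The mass is $K^{-1}\varphi_1(z)/f(y)$, where $f$ is the density of $y$. The event $f(y)\le e^{-n}\varphi_{\sqrt V}(y)$ has probability at most $e^{-n}$. ∎

Applied to $y=(Y_{ij}/\sigma)_{i<j}$ with $\lambda\ge1$, the lemma gives
$$\pi(X)\le2^{-NM}(C\alpha\lambda)^{N^2/4}\quad\text{w.h.p.} \tag{3}$$

### A. First scale: from the matrix to a row

As in the static theory of [1], we isolate a row $i$. A bar denotes deletion of that row, and $Y_i$ denotes row $i$ of $Y$ without its diagonal entry. Given $(Y,\bar x)$, the law of $v=x_i$ under $\pi$ is the posterior of the linear model
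$$y=Av+z,\qquad y=Y_i/\sigma,\quad A=\bar x/\sigma. \tag{4}$$
By the Nishimori identity, $A,v,z$ are independent. The entries of $A$ are independent and uniform on $\pm\sqrt{\lambda/N}$, the vector $v$ is uniform, and $z$ is standard Gaussian.

Write the generator as $\mathcal L=\sum_i\mathcal L_i$, where $\mathcal L_i$ flips the entries of row $i$. Set $\mathcal R=(1-t\mathcal L_i)^{-1}$ and $q(t)=\mathbb E[v_1\,\mathcal Rv_1]$.

**Proposition 1.** Uniformly in $t$, $\mathcal Q(t)\le q(t)+o(1)$.

*Proof.* Let $T_{iabc}(x)=\sum_\mu x_{i\mu}x_{a\mu}x_{b\mu}x_{c\mu}$. Expanding (2) gives
$$\mathcal Q(t)=\frac1{MN^4}\sum_{i,a,b,c}\mathbb E\langle T_{iabc},e^{t\mathcal L}T_{iabc}\rangle_{L^2(\pi)}.$$
The terms with $i\in\{a,b,c\}$ contribute $O(1/N)$. Each $\mathcal L_j$ is self-adjoint and nonpositive, so
$$e^{t\mathcal L}\preceq(1-t\mathcal L)^{-1}\preceq\mathcal R.$$

Let $G_{\mu\nu}$ be the inner product of $v_\mu$ and $\mathcal Rv_\nu$ under $\pi(\cdot\mid\bar x)$. The matrix $G$ is positive semidefinite, with $\operatorname{Tr}G\le M$ and $\mathbb E\operatorname{Tr}G=Mq(t)$. For fixed $i$, the remaining terms sum to at most
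$$\mathbb E\sum_{\mu,\nu}G_{\mu\nu}(\bar x_\mu\cdot\bar x_\nu)^3\le\mathbb E\Big[\operatorname{Tr}G\,\max_\mu\sum_\nu|\bar x_\mu\cdot\bar x_\nu|^3\Big].$$
The term $\nu=\mu$ is at most $N^3$. By Hoeffding's inequality, the maximum of the sum of the other terms has expectation $O(M(N\ln N)^{3/2})=o(N^3)$. ∎

### B. Second scale: from a row to an entry

We show that the field acting on a spin behaves as a fast Ornstein–Uhlenbeck process. We then average it out by the perturbed test function method [15].

*Proof of Theorem 1(1).* Put $a_\mu=v_\mu A_\mu$ and $g_\mu=a_\mu\cdot z/\sqrt\lambda$. Flipping $v_\mu$ sends $(a_\mu,z)$ to $(-a_\mu,z+2a_\mu)$. Up to a factor $1+O(1/N)$, it happens at rate $\omega(g_\mu)$, where
$$\omega(g)=\min\{1,e^{-2\lambda-2\sqrt\lambda g}\}.$$
For a standard Gaussian $g$, direct integration gives
$$p:=\mathbb E\omega=2\mathbb P(g>\sqrt\lambda),\qquad \mathbb E\omega'=\mathbb E[g\omega]=-\sqrt\lambda\,p,\qquad \mathbb E[|g|\omega]\le C\sqrt\lambda\,p.$$
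Our assumption on $\lambda$ implies $\alpha p\ge\alpha^{\varepsilon/3}$. Set $\gamma=2\lambda\alpha p$.

A flip at $\nu\ne1$ adds $\xi_\nu=2a_1\cdot a_\nu/\sqrt\lambda$ to $g_1$. Given $(z,a_1)$, the pairs $(g_\nu,\sqrt{N/(4\lambda)}\,\xi_\nu)$ are i.i.d. and asymptotically standard Gaussian in $\mathbb R^2$. Hence $\sum_{\nu\ne1}\omega(g_\nu)\xi_\nu^2\to2\gamma$ in $L^1$.

Averaging over the sign of $a_{\nu j}$ and applying the central limit theorem gives
$$\mathbb E[a_{\nu j}\omega(g_\nu)\mid z]=\frac{\sqrt\lambda\,z_j}{N}\big(\mathbb E\omega'+e_j(z)\big),$$
where the $e_j$ are bounded and $\max_j|e_j|\to0$ in probability. Since $a_1$ is independent of $z$, the sum $\sum_ja_{1j}z_je_j$ tends to zero in $L^2$. Therefore
$$\sum_{\nu\ne1}\omega(g_\nu)\xi_\nu=-\gamma g_1+W+o(1),\qquad \mathbb E[W^2\mid z,a_1]\le2\gamma+o(1),$$
with errors in $L^1$.

Let $h(0)=0$ and
$$h'(g)=\frac2{\gamma\varphi_1(g)}\int_{-\infty}^g(\omega-p)\varphi_1,\qquad\text{so that}\qquad\gamma(h''-gh')=2(\omega-p).$$
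This is Stein's equation with a bounded Lipschitz source. By [16, Lemma 2.4], $h''$ and $h'''$ are bounded and $|h'|\le3/\gamma$. Since $\omega$ is nonincreasing, $h'\ge0$. Gaussian integration by parts gives $\mathbb Eh'=2\sqrt\lambda p/\gamma$.

Take $u=v_1(1+h(g_1))$. Taylor expansion yields
$$\mathcal L_iu=v_1\big[2(\omega(g_1)-p)+h'(g_1)W\big]-v_1\omega(g_1)\big[2+h(g_1)+h(-g_1-2\sqrt\lambda)\big]+o(1).$$
The terms $2\omega(g_1)$ cancel, and we obtain
$$\mathbb E|\mathcal L_iu+2pv_1|\le\sqrt{2\gamma}\,\mathbb Eh'+\frac{C\sqrt\lambda\,p}{\gamma}+o(1)\le\frac{Cp}{\sqrt{\alpha p}}+o(1).$$

Now $|\mathcal Rv_1|\le1$, $|\mathcal L_i\mathcal Rv_1|\le2/t$ and $\mathbb E|u|\le3$. Pairing the last estimate with $\mathcal Rv_1$ and using reversibility gives
$$q(t)\le\frac3{pt}+\frac C{\sqrt{\alpha p}}+o(1).$$
Take $t=\alpha$ and apply Proposition 1. ∎

### C. Activated relaxation of a row

*Proof of the upper bound in Theorem 1(2).* W.h.p. the energy $\frac12\|y-Av\|^2$ is at most $C_*N$ on the whole cube. Comparison with the uniform measure shows that the row dynamics then has spectral gap at least $e^{-C_*N}$. At time $t=e^{2C_*N}$ we thus have
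$$q(t)\le\mathbb E[v\cdot v']/M+o(1),$$
where $v'$ is a fresh sample from the posterior of (4). It remains to show that $v\cdot v'<\varepsilon M$ w.h.p.

By Lemma 1 and the Nishimori identity, w.h.p. $v'$ has posterior mass at most $2^{-M}(C\alpha\lambda)^{N/2}$ and satisfies $\|A(v-v')\|^2\le8N$.

The Erdős–Littlewood–Offord inequality [17] says that a sum of $m$ independent signs lies in a given interval of length $s\ge1$ with probability at most $Cs/\sqrt m$. So for fixed $v,v'$ with $|v-v'|\ge N$, each coordinate of $A(v-v')$ satisfies $\mathbb Ee^{-(A(v-v'))_j^2}\le C/\sqrt\lambda$. Consequently
$$\mathbb P\big(\|A(v-v')\|^2\le8N\big)\le(C/\lambda)^{(N-1)/2}.$$

There are at most $(e\alpha)^N$ vectors with $|v-v'|<N$, and at most $2^Me^{-\varepsilon^2M/2}$ with $v\cdot v'\ge\varepsilon M$. Hence
$$\mathbb P(v\cdot v'\ge\varepsilon M)\le(e\alpha)^N2^{-M}(C\alpha\lambda)^{N/2}+\sqrt\lambda\,(C\alpha)^{N/2}e^{-\varepsilon^2M/2}+o(1).$$
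This tends to zero when $\lambda\le(4-\varepsilon)^\alpha$ and $\alpha$ is large. ∎

## V. Barriers, shattering and tempering

### A. The two barriers

The first barrier is seen in a metric that controls every row. Set
$$L=\ln(\alpha\lambda),\qquad k=N/L^6,\qquad\theta=\lambda^{-2}\alpha^{-\varepsilon/10},\qquad E_0=\theta N^2, \tag{5}$$
$$\rho(x,x')=\min_\Pi\max\Big\{\frac{|x\Pi-x'|}{E_0},\ \max_i\frac{|(x\Pi-x')_i|}{k}\Big\}.$$

**Proposition 2.** If $\lambda\ge(2+\varepsilon)\ln\alpha$, then w.h.p.
$$\pi\big(1<\rho(\cdot,X)\le10\big)\le e^{-c_*N}\,\pi\big(\rho(\cdot,X)\le1\big).$$

The second barrier is purely energetic. Let $\mathcal S=\{x:E_2\le d(x,X)\le10E_2\}$.

**Proposition 3.** W.h.p. every $x\in\mathcal S$ satisfies $\|xx^\top-XX^\top\|^2\ge N^3(4+3\varepsilon/4)^{-\alpha}$.

Suppose that $\lambda\ge(4+\varepsilon)^\alpha$. W.h.p. $\|\sigma Z\|^2\le2N^3/\lambda$, which is negligible compared with this bound. For $x\in\mathcal S$ we then have
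$$\|Y-xx^\top\|^2-\|Y-XX^\top\|^2\ge\tfrac12\|xx^\top-XX^\top\|^2.$$
Summing over at most $2^{NM}$ points gives
$$\pi_\beta(\mathcal S)\le2^{-NM}\pi_\beta(X)\qquad\text{for all }\beta\ge(4+\varepsilon)^\alpha. \tag{6}$$

We shall also use that a $d$-ball of radius $10E_0$ or $10E_2$ contains at most $e^{N^2}$ points.

### B. Construction of the clusters

*Proof of Theorem 2 and of the lower bounds in Theorem 1.* Let $(\varrho,\eta_N)$ be $(\rho,e^{-c_*N})$. When $\lambda\ge(4+\varepsilon)^\alpha$, take instead $(d/E_2,2^{-NM})$. Write $\mathcal B_s(x)$ for the $\varrho$-ball of radius $s$, and call $x$ *good* if
$$\pi(\mathcal B_{10}(x)\setminus\mathcal B_1(x))\le\eta_N\,\pi(\mathcal B_1(x)).$$
By Proposition 2 or (6), $X$ is good w.h.p. By the Nishimori identity, the good points carry mass $1-o(1)$.

Two good points cannot satisfy $2<\varrho\le9$. Otherwise each unit ball would lie in the annulus around the other point, and each would have less mass than the other.

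Choose a maximal family of good points $x^a$ at mutual distances greater than $2$, hence greater than $9$. The sets $\mathcal C_a=\mathcal B_2(x^a)$ contain all good points. They are at mutual $\varrho$-distance at least $5$, and their $d$-diameters are at most $\varepsilon N^2$. The annuli $\mathcal B_4(x^a)\setminus\mathcal B_2(x^a)$ have total mass at most $\eta_N$. Since $d\ge k\rho$, this gives properties 3 and 4 in both cases.

By (3), the points of mass greater than $2^{-NM}(C\alpha\lambda)^{N^2/4}$ carry total mass $o(1)$. Discard the clusters in which such points carry more than half of the mass. Each remaining cluster has mass at most $2e^{N^2}2^{-NM}(C\alpha\lambda)^{N^2/4}$. This is at most $e^{-c_*N^2}$ when $\lambda\le(16-\varepsilon)^\alpha$, which proves Theorem 2.

To leave its cluster, the dynamics must visit one of the annuli. By stationarity, this happens before time $t$ with probability at most $NMt\,\eta_N$. While the dynamics remains in its cluster, Jensen's inequality bounds the normalised sum in (2) below by $(1-2\varepsilon N/M)^4\ge1-\varepsilon$. This proves the lower bounds in Theorem 1. ∎

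### C. Tempering

*Proof of Theorem 3.* Put $b=(4+\varepsilon)^\alpha$. Let $Y'$ be the data (1) built from the same $(X,Z)$ at signal-to-noise ratio $2b$. Then
$$\|Y-xx^\top\|^2\le2\|Y'-xx^\top\|^2+2\|Y-Y'\|^2,$$
and $b\|Y-Y'\|^2\le CN^3$ w.h.p. Applying (3) to $Y'$ therefore gives
$$\mathcal Z_b\ge2^{NM}(C\alpha b)^{-N^2/4}.$$

For $\beta\le b$ we have $\pi_\beta(\mathcal S)\le e^{N^2}/\mathcal Z_b$. For $\beta\ge b$ we use (6). Hence w.h.p.
$$\sup_{\beta\ge0}\pi_\beta(\mathcal S)\le2^{-(1-\varepsilon)NM/2}.$$
The initial law of the chain is at most $e^{N^2}$ times its stationary law, and this remains true at every step. The chain starts outside the ball of radius $10E_2$ around $X$ w.h.p., and it must visit $\mathcal S$ before reaching $d(x,X)<E_2$. A union bound over the steps concludes the proof. ∎

## VI. Conclusion and perspectives

At large load, the dynamical glass phase conjectured in [1] exists, and to leading order it begins at the spinodal of the informative state. It has two parts, because a matrix can rearrange either one row at a time or collectively.

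The results concern the Rademacher prior and large fixed $\alpha$, so they do not cover the loads simulated in [1]. Theorem 1 bounds a correlation function, not a worst-case mixing time. Theorem 3 does not apply to a direct quench at fixed temperature from a random start. The most natural next question is whether the two glass transitions remain distinct as $\alpha$ decreases.

## Appendix A: Sparse flips

In the appendices, $L\ge\ln\alpha$ is a large parameter and $k=N/L^6$. The size $N$ is large in terms of all other parameters. We write $o_L(1)$ for a quantity that tends to zero as $L\to\infty$.

An array is *ternary* if its entries lie in $\{0,\pm2\}$. It is a *flip* of a sign array $v$ if adding it to $v$ gives a sign array. There are at most $(2eK/m)^m$ ternary arrays with $K$ positions and at most $m$ nonzero entries. This is at most $e^{CLm}$ whenever $K/m\le e^{CL}$, as will always be the case.

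The *top projection* of a matrix $\Delta$ at level $s$ is the projection $P$ onto the left singular vectors whose squared singular value is at least $s$. Its rank is at most $\|\Delta\|^2/s$, and $\|P^\perp\Delta\|_{\rm op}^2\le s$.

We use the following facts, in which $\xi$ is a uniform sign vector.

**(F1)** For a fixed linear map $\Phi$, by [18, Theorem 2.1],
$$\mathbb P\big(\big|\|\Phi\xi\|-\|\Phi\|\big|\ge t\big)\le2e^{-ct^2/\|\Phi\|_{\rm op}^2}.$$

**(F2)** Let $B$ be a uniform $n\times M$ sign matrix and $\tau\in(0,1)$. Outside an event of probability $C(CM/(s\tau))^se^{-c\tau^2n}$, every unit vector $w$ with $|w|\le s$ satisfies
$$\big|\|Bw\|^2/n-1\big|\le\tau,\qquad\|Bw\|_1/n\le\mathbb E|\xi\cdot w|+\tau.$$
The first bound is proved in [19]. The second follows from the same net argument and sub-Gaussian concentration.

Call $B$ *isometric* if the first bound holds with $s=Lk$ and $\tau=L^{-1/4}$. For $n\ge N/(3L^3)$, this fails with probability at most $e^{-N/L^4}$.

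**(F3)** If $X$ is isometric, any two of its columns differ in at least $N/3$ entries, even after a change of sign. Suppose that, outside a set of at most $N/12$ rows, both $x\Pi$ and $x\Pi'$ differ from $X$ in at most $E$ entries. Then $\Pi$ and $\Pi'$ differ in at most $8E/N$ columns. In particular, the two alignments give error counts in each row that differ by at most $8E/N$.

The next lemma says that a subspace fixed in advance cannot absorb the effect of a flip, unless the flip uses a small set of special coordinates.

**Lemma 2.** Let $B$ be an isometric $n\times M$ matrix and $P$ a projection of rank $r\le k/L^2$. Put
$$H=\{\mu:\|PB_\mu\|^2\ge n/L^2\}.$$
Then $H$ has at most $2L^2r$ elements. Moreover, for every $\eta\in(0,1)$ there is $c_\eta>0$ such that the following holds for large $L$ and $e^{-3L}N\le m\le20k$. With probability at least $1-e^{-c_\eta m}$ over a uniform sign vector $v$, every flip $\delta$ of $v$ with $|\delta|=m$ and $|\delta_{H^c}|\ge\eta m$ satisfies
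$$\|P^\perp B\delta\|^2\ge c_\eta nm.$$

*Proof.* For any set $T$ of at most $Lk$ columns, isometry gives $\sum_{\mu\in T}\|PB_\mu\|^2\le\frac32nr$. This bounds the size of $H$.

Call a ternary vector *offending* if $|\delta|=m$, $|\delta_{H^c}|\ge\eta m$ and $\|P^\perp B\delta\|^2<c_\eta nm$. We group these vectors by Maurey's sampling method [20].

The vector $PB\delta_{H^c}$ is a sum of $m$ terms, each either zero or of the form $\pm2PB_\mu$ with norm at most $2\sqrt n/L$. Sampling $s=m/L^{3/2}$ of them approximates the sum with mean squared error at most $4mn/\sqrt L$. There are at most $\binom{2M+s}{s}\le e^{Cm/\sqrt L}$ possible approximants. Group the offending vectors by approximant, and choose one representative in each group.

Let $w$ be the difference of two vectors in the same group. By isometry,
$$n\|w_{H^c}\|^2\le Bw_{H^c}\cdot Bw+o_L(nm)\le\|PBw_{H^c}\|\,\|Bw\|+\|Bw_{H^c}\|\,\|P^\perp Bw\|+o_L(nm).$$
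The right side is at most $(C\sqrt{c_\eta}+o_L(1))nm$. For small $c_\eta$, the two vectors therefore differ in at most $\eta m/10$ coordinates outside $H$.

Suppose that an offending vector is a flip of $v$. Its representative has at least $\eta m$ nonzero coordinates outside $H$, and $v$ has the prescribed sign on at least nine tenths of them. By Hoeffding's inequality, this has probability at most $e^{-0.3\eta m}$ for each representative. A union bound concludes the proof. ∎

## Appendix B: Local rigidity of the factorisation

For a sign matrix $x$, write $\Delta=x-X$, with rows $\delta_j$, and $D=xx^\top-XX^\top$. The nonzero entries of $\Delta$ are called errors.

**Proposition 4.** There is an absolute constant $\kappa>0$ such that the following holds for large $L$. Let $X$ be a uniform $N'\times M$ sign matrix with $N/2\le N'\le N$. With probability at least $1-e^{-N/L^{12}}$, every $x$ such that
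$$E:=|\Delta|=d(x,X),\qquad e^{-2L}N^2\le E\le10N^2/L^{100},\qquad\max_j|\delta_j|\le20k$$
satisfies $\|D\|^2\ge\kappa NE$.

*Proof.* We choose a small absolute constant $\eta$, and then $\kappa\le\eta$. Put $m_0=E/N$ and suppose that $\|D\|^2<\kappa NE$. We show that the errors concentrate on few columns, and then that permuting those columns removes most of them.

*Step 1: the errors lie in few columns.* Fix a partition of the rows into $L^3$ blocks of size $n=N'/L^3$. We may assume that $X$ and all its blocks are isometric. By averaging, some block $I$ satisfies
$$|\Delta_I|\le3E/L^3,\qquad\sum_j\|D_{Ij}\|^2\le C\kappa nE.$$

For the moment fix $E$, $I$, $X_I$ and $\Delta_I$. The rows $X_j$ with $j\notin I$ remain independent and uniform. Let $P$ be the top projection of $\Delta_I$ at level $n/L^2$, whose rank is at most $CL^2m_0$. Let $H$ be the set given by Lemma 2 for $B=X_I$. It has at most $CL^4m_0$ elements.

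Call $m\in[\eta m_0,20k]$ *exceptional* for row $j$ if the conclusion of Lemma 2 fails for $v=X_j$, or if some ternary $\delta$ with $|\delta|=m$ satisfies
$$|X_I\delta\cdot P^\perp\Delta_IX_j|>nm/L^{1/4}.$$
By Hoeffding's inequality, the second event has probability at most $e^{CLm-cL^{3/2}m}$.

Let $m_j^*$ be the largest exceptional value for row $j$, or zero if there is none. These variables are independent and satisfy $\mathbb Ee^{c_\eta m_j^*/2}\le2$. Hence $\sum_jm_j^*\le\eta E$ except with probability $2^Ne^{-c_\eta\eta E/2}$. For each $E$ there are only $e^{CE/L^2}$ choices of $(I,\Delta_I)$. The bound thus holds for all choices at once, outside an event exponentially small in $N^2$.

For $j\notin I$ we have
$$D_{Ij}=X_I\delta_j+\Delta_IX_j+\Delta_I\delta_j.$$
Put $m_j=|\delta_j|$, and suppose that $m_j>\max\{\eta m_0,m_j^*\}$ and $|(\delta_j)_{H^c}|\ge\eta m_j$. Apply $P^\perp$ to this identity. The last term has squared norm at most $4nm_j/L^2$, and the cross product of the first two terms is $o_L(nm_j)$. Lemma 2 then gives $\|D_{Ij}\|^2\ge c_\eta nm_j/2$.

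Such rows therefore contain at most $C\kappa E/c_\eta\le\eta E$ errors, if $\kappa$ is small. Every other row lies in $I$, or has $m_j\le\eta m_0$, or has $m_j\le m_j^*$, or has fewer than $\eta m_j$ errors outside $H$. In total, at most $5\eta E$ errors lie outside the columns in $H$.

*Step 2: these columns are close to the span of $X_H$.* We may assume (F2) for $X$ with $s=N/L^{90}$ and $\tau=L^{-5}$. Let $\Delta'$ be $\Delta$ with the columns in $H$ set to zero. Then
$$D=x_Hx_H^\top-X_HX_H^\top+\Delta'X^\top+X\Delta'^\top+\Delta'\Delta'^\top.$$
Isometry gives $\|X\Delta'^\top\|^2\le C\eta NE$. Let $W\succeq0$ be the part of $\Delta'\Delta'^\top$ with eigenvalues at least $N$. Its rank is at most $C\eta m_0$, and the remaining part has squared norm at most $C\eta NE$. Thus
$$S:=x_Hx_H^\top+W=X_HX_H^\top+F,\qquad\|F\|^2\le C\eta NE. \tag{7}$$

The matrix $X_H$ has full column rank, with squared singular values at least $0.9N'$. By the Hoffman–Wielandt inequality and the bound on the rank of $W$, at most $C\eta m_0$ nonzero eigenvalues of $S$ are smaller than $N'/2$.

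Let $P_H$ project onto the span of $X_H$, so that $\|P_H^\perp S\|\le\|F\|$. Treating the eigenvalues of $S$ above and below $N'/2$ separately, we get
$$\|P_H^\perp x_H\|^2\le\operatorname{Tr}(P_H^\perp S)\le\frac2{N'}\|F\|^2+\sqrt{C\eta m_0}\,\|F\|\le C\eta E. \tag{8}$$

*Step 3: they are close to a signed permutation of $X_H$.* We use the argument of [21]. For a unit vector $w$, put $s=\xi\cdot w$. Then $\operatorname{Var}(s^2)\ge2(1-\|w\|_\infty^2)$. The $L^1$ and $L^2$ norms of the quadratic polynomial $s^2-1$ are comparable, and Cauchy–Schwarz gives $\mathbb E|s^2-1|\le2\sqrt{2-2\mathbb E|s|}$. Hence
$$\mathbb E|\xi\cdot w|\le1-c(1-\|w\|_\infty^2). \tag{9}$$

Write $P_Hx_H=X_HU$. Consider a column $v$ of $x_H$ and the corresponding column $w$ of $U$. Since $v$ is a sign vector,
$$N'-\|P_H^\perp v\|^2=\|X_Hw\|^2=v\cdot X_Hw\le\|X_Hw\|_1.$$
By (F2) and (9), $w$ is within squared distance $C(\|P_H^\perp v\|^2/N+L^{-5})$ of a signed basis vector. Collect these basis vectors as the columns of $\hat U$. By (8) and the bound on the size of $H$, we have $\|U-\hat U\|^2\le C\eta m_0$.

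It remains to control repeated basis vectors. Let $J$ be the set of rows of $\hat U$ with at least two nonzero entries, and let $t$ be the total number of those entries. Then $J$ has at most $t/2$ elements. By (7), $UU^\top\preceq I+F'$ with $\|F'\|^2\le C\eta m_0$. Therefore
$$\sqrt t=\|\hat U_J\|\le\|U_J\|+C\sqrt{\eta m_0}\le\sqrt{t/2}+C\sqrt{\eta m_0},$$
which gives $t\le C\eta m_0$.

Changing these $t$ columns turns $\hat U$ into a signed permutation $\Pi$ of $H$ with $\|x_H-X_H\Pi\|^2\le C\eta E$. Together with Step 1, this gives $d(x,X)\le C\eta E<E$, a contradiction. ∎

## Appendix C: The barrier of order $N$

We prove Proposition 2, with the parameters (5) and $\lambda_0=(1-\varepsilon/10)\lambda$. For large $\alpha$, the assumption $\lambda\ge(2+\varepsilon)\ln\alpha$ implies
$$L\le\lambda,\qquad\theta\ge e^{-2L},\qquad\lambda\theta\le e^{-\varepsilon L/10},\qquad\alpha e^{-\lambda_0/2}\le\theta/e^2. \tag{10}$$

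Let $1<\rho(x,X)\le10$, and align $x$ so that $|x-X|=d(x,X)$. By (F3), every row then has at most $11k$ errors. Either $|x-X|>E_0$, or some row has more than $k$ errors. We bound the two contributions separately.

### 1. Too many errors in total

**Lemma 3.** W.h.p. $\sum_x\pi(x)\le e^{-c_*N^2}\pi(X)$, where the sum runs over all $x$ with $E_0<|x-X|=d(x,X)\le10E_0$ and at most $11k$ errors in each row.

*Proof.* Fix $E=|\Delta|$. A Gaussian integral gives
$$\mathbb E_Z\sqrt{\pi(x)/\pi(X)}=e^{-\lambda\|D\|^2/(16N)}.$$
We claim that, w.h.p. and for every $E$ in the range,
$$\sum_xe^{-\lambda_0\|D\|^2/(16N)}\le e^{o_L(\lambda E)}. \tag{11}$$
Given the claim, Proposition 4 bounds the same sum with $\lambda$ in place of $\lambda_0$ by $e^{-c\varepsilon\lambda E}$. The lemma then follows from subadditivity of the square root and Markov's inequality.

To prove (11), fix a ternary $\Delta$ with $|\Delta|=E$. Let $P$ be its top projection at level $N/L^2$, which has rank $r\le4L^2E/N$. With $\Gamma=P^\perp\Delta$,
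$$P^\perp DP^\perp=\Gamma X^\top P^\perp+P^\perp X\Gamma^\top+\Gamma\Gamma^\top.$$
The last term has squared norm at most $4NE/L^2$. The first two terms form a linear function of $X$ with operator norm at most $2\sqrt N/L$ and squared Frobenius norm at least $2(N-r)\|\Gamma\|^2$.

By (F1), a deviation of size $L^{-1/4}\sqrt{NE}$ has probability at most $2e^{-cL^{3/2}E}$. There are at most $e^{CLE}$ choices of $\Delta$. So w.h.p., for all of them,
$$\|D\|^2\ge2N\|\Delta-P\Delta\|^2-o_L(NE). \tag{12}$$

Next we show that $P\Delta$ has low complexity, by sampling as in [22]. Draw $s=L^3E/N$ columns of $\Delta$, with probabilities proportional to their squared norms. For any unit vector $w$, they give an unbiased estimate of $\Delta w$ with mean squared error at most $\|\Delta\|^2/s$. Applying this to the top $r$ right singular vectors, we find $s$ columns whose span contains $P\Delta$ up to squared error $16E/L$. The same holds for rows.

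We now count the possibilities.

- The distinct chosen columns contain at most $E$ nonzero entries in at most $L^3E$ positions, which gives $e^{CE\ln L}$ choices.
- The chosen rows have at most $11k$ nonzero entries each, which gives $e^{CskL}\le e^E$ choices.
- Matrices with these column and row spaces form a space of dimension at most $s^2\le E$. Its ball of radius $2\sqrt E$ has a $\sqrt{E/L}$-net of size $e^{CE\ln L}$.

Thus $P\Delta$ lies within $C\sqrt{E/L}$ of a deterministic set of $e^{CE\ln L}$ matrices $\Xi$, each with $\|\Xi\|^2\le4E$.

Fix $\Xi$, and let $T$ be the set of its entries of modulus at least $L^{-1/4}$. This set has at most $4\sqrt LE$ elements. For every $\Delta$ assigned to $\Xi$, (12) gives
$$\|D\|^2\ge8N|\Delta_{T^c}|-o_L(NE).$$
A flip of $X$ is determined by its support. The contribution of $\Xi$ to (11) is therefore at most
$$e^{o_L(\lambda E)}\,2^{4\sqrt LE}\,(1+e^{-\lambda_0/2})^{NM}.$$
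By (10), this is $e^{o_L(\lambda E)}$, and so is the number of matrices $\Xi$. ∎

The orbit of $X$ has $2^MM!$ elements w.h.p. Lemma 3 therefore bounds the first contribution by $e^{-c_*N^2}\pi(\rho(\cdot,X)\le10)$.

### 2. Too many errors in one row

Fix $i$, put $n=N-1$, and write $Y_i=\bar XX_i+\sigma z$. Let $\bar\pi$ be the posterior of $\bar X$ given the matrix $\bar Y$ obtained by deleting row and column $i$ of $Y$. Then
$$\pi(x)\propto\bar\pi(\bar x)\,\varphi_\sigma(Y_i-\bar xx_i).$$

Draw $\bar x$ from $\bar\pi$ conditioned on $\rho(\bar x,\bar X)\le10$, and align it by a permutation that attains this distance. Let $\nu$ be the resulting law. It is independent of $(X_i,z)$, and $\bar\Delta=\bar x-\bar X$ satisfies $\|\bar\Delta\|^2\le40E_0$ on its support. Define
$$f(y\mid v)=\int\varphi_\sigma(y-\bar xv)\,\nu(d\bar x).$$

Replacing the aligned row $i$ by $X_i$ keeps a configuration inside the ball $\rho(\cdot,X)\le10$. By (F3), the fraction of the mass of this ball for which row $i$ has more than $k$ errors is thus at most
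$$\frac1{f(Y_i\mid X_i)}\sum_{v:\ k/2\le|v-X_i|\le11k}f(Y_i\mid v). \tag{13}$$

**Lemma 4.** With probability $1-o(1/N)$, the ratio (13) is at most $e^{-c_*N}$.

*Proof.* Condition on $(\bar X,\bar Y)$. Outside an event exponentially small in $N$, the matrix $\bar X$ is isometric and
$$\|\bar X\|_{\rm op}\le3\sqrt M,\qquad\|\bar Y\|_{\rm op}\le C_*N,\qquad\|\bar Y-\bar X\bar X^\top\|^2\le C_*N^3.$$
We compare the numerator and the denominator with $\varphi_\sigma(\sigma z)$.

*The denominator.* A configuration with $\|\bar\Delta\|_{\rm op}>N^{0.8}$ has Boltzmann weight at most $e^{-c_*N^{2.2}}$, whereas $\bar X$ has weight at least $e^{-C_*N^2}$. Such configurations therefore have $\nu$-mass at most $1/2$. Let $\nu'$ be $\nu$ conditioned on their complement. By Jensen's inequality,
$$\frac{f(Y_i\mid X_i)}{\varphi_\sigma(\sigma z)}\ge\frac12\exp\int\Big(\frac{z\cdot\bar\Delta X_i}{\sigma}-\frac{\|\bar\Delta X_i\|^2}{2\sigma^2}\Big)d\nu'.$$

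The matrix $\int\bar\Delta^\top\bar\Delta\,d\nu'$ has trace at most $40E_0$ and operator norm at most $N^{1.6}$. By (F1), $\int\|\bar\Delta X_i\|^2d\nu'\le50E_0$ except with probability $2e^{-c_*N^{0.4}}$. The linear term is then Gaussian with variance at most $50\lambda\theta N$. With probability $1-o(1/N)$, we obtain
$$f(Y_i\mid X_i)\ge e^{-30\lambda\theta N}\varphi_\sigma(\sigma z). \tag{14}$$

*The numerator.* Call a pair $(v^0,y)$ *regular* if both of the following hold:

- (a) $\|y-\bar Xv^0\|^2\le\sigma^2n+kN/L$.
- (b) $\|y-\bar Xv'\|>\|y-\bar Xv^0\|$ whenever $\theta N\le|v'-v^0|\le22k$.

The pair $(X_i,Y_i)$ is regular except with exponentially small probability. For (a) this is a chi-square tail bound. By isometry and (10), condition (b) fails with probability at most
$$\sum_{j\ge\theta N}\binom Mje^{-\lambda_0j/2}\le\sum_{j\ge\theta N}e^{-j}.$$

Divide the numerator of (13) by $\varphi_\sigma(\sigma z)$, restrict it to the regular event, and take its expectation. Exchanging the sums over $X_i$ and $v$ shows that the result equals
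$$\mathbb E\,\#\big\{v^0:\ k/2\le|v^0-v|\le11k,\ (v^0,y)\text{ is regular}\big\}. \tag{15}$$
Here $v$ is uniform, $\bar x\sim\nu$ and $z$ is standard Gaussian, all independent, and $y=\bar xv+\sigma z$.

By (b), any two vectors counted in (15) differ in fewer than $\theta N$ entries. The count is thus at most $e^{4L\theta N}$. We now show that it is nonzero with probability at most $e^{-N/L^{15}}$.

Fix $\bar x$, and let $P$ be the top projection of $\bar\Delta$ at level $\sqrt\theta N$. Its rank is $r\le40\sqrt\theta N$. For a flip $\delta=v^0-v$ of $v$, put $a_\delta=P^\perp\bar X\delta$ and $b=P^\perp\bar\Delta v$, so that
$$P^\perp(y-\bar Xv^0)=\sigma P^\perp z+b-a_\delta.$$
Outside an event of probability $Ce^{-cN/L^{14}}$, we have
$$\|b\|^2\le kN/L^2,\qquad\|\sigma P^\perp z+b\|^2\ge\sigma^2n-kN/L,\qquad\min_\delta\|a_\delta\|^2\ge cNk. \tag{16}$$
These bounds follow respectively from (F1), the chi-square lower tail, and Lemma 2 with $\eta=1/2$. In the last case $H$ has at most $k/4$ elements by (10).

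Under (16), condition (a) forces $\|a_\delta\|^2-2\sigma z\cdot a_\delta\le CkN/L$. By a Gaussian Chernoff bound, the probability over $z$ that some $\delta$ satisfies this is at most
$$e^{C\lambda k/L}\sum_\delta e^{-\lambda\|a_\delta\|^2/(8N)}. \tag{17}$$

Approximate $P\bar X\delta$ within $\sqrt{Nk}/L$ by a point $u$ of a net of size $(CL)^r\le e^k$, with $\|u\|\le C\sqrt{Nk}$. Let $T$ index the $\sqrt Lk$ entries of $\bar X^\top u$ of largest modulus. By isometry, all the other entries have modulus at most $CNL^{-1/4}$. Applying $\|w'\|^2\ge2w'\cdot w-\|w\|^2$ with $w'=\bar X\delta-u$ and $w=\bar X\delta_{T^c}$ gives
$$\|a_\delta\|^2\ge4N|\delta_{T^c}|-o_L(Nk).$$
Consequently, by (10),
$$\sum_\delta e^{-\lambda_0\|a_\delta\|^2/(8N)}\le e^{o_L(\lambda k)}\,2^{\sqrt Lk}\,(1+e^{-\lambda_0/2})^M=e^{o_L(\lambda k)}.$$
The last bound in (16), which does not involve $z$, now shows that (17) is at most $e^{-c\varepsilon\lambda k}$.

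It follows that (15) is at most $e^{4L\theta N-N/L^{15}}$. By (10), $\lambda\theta$ and $L\theta$ are smaller than any fixed negative power of $L$. Markov's inequality and (14) complete the proof. ∎

Summing Lemma 4 over the rows and adding the contribution of Lemma 3 proves Proposition 2. ∎

## Appendix D: The barrier of order $N^2$

In this appendix we take $L=\alpha$, keep $k=N/L^6$, and set
$$\zeta^2=N^2(4+\varepsilon/2)^{-\alpha},\qquad E_1=\zeta^2/L^{100}.$$
Note that $E_1\ge e^{-2L}N^2$.

We need to know that a row cannot be replaced even when the other rows shift its observations. The next bound is therefore uniform in the shift $u$.

**Lemma 5.** Let $B$ be a uniform $n\times M$ sign matrix with $(1-L^{-2})N\le n\le N$. With probability at least $1-e^{-N}$, we have $\|B\|_{\rm op}\le3\sqrt M$, and for all $u\in\mathbb R^n$ and $j\ge k/2$,
$$\#\{\delta\text{ ternary}:\ |\delta|=j,\ \|B\delta-u\|\le\zeta\}\le2^{j-k/4}.$$

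*Proof.* The operator norm bound is standard. Given it, only $\|u\|\le7M$ matters. After replacing $\zeta$ by $2\zeta$, we may restrict $u$ to a net of size $e^M$.

Fix $u$, $j$ and an integer $\ell$. Call an $\ell$-tuple *spread* if each of its vectors is at distance at least $\sqrt k/L$ from the span of the preceding ones. The Gram determinant of a spread tuple is at least $(k/L^2)^\ell$.

A net argument shows that at most $(CM)^\ell e^{Ck/L}$ ternary vectors lie within $\sqrt k/L$ of a given subspace of dimension less than $\ell$. If the count in the lemma exceeds $2^{j-k/4}\ge2^{k/4}$, the counted vectors therefore contain at least $2^{(j-k/4-1)\ell}$ spread tuples.

For a fixed spread tuple $(\delta^a)$ and each row $B_i$,
$$\mathbb E\exp\Big(-\frac n{2\zeta^2}\sum_{a\le\ell}(B_i\cdot\delta^a-u_i)^2\Big)\le\Big(\frac{\zeta^2L^2}{nk}\Big)^{\ell/2}+o(1).$$
For a Gaussian row this is a direct integral. Replacing the entries by signs one at a time changes the expectation by $O(N^{-1/2})$, because the third derivatives are $O(N^{-3/2})$.

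By Markov's inequality, the probability that $\|B\delta^a-u\|\le2\zeta$ for all $a$ is at most $(CL^8(4+\varepsilon/2)^{-\alpha})^{n\ell/2}$. There are at most $2^{(M+j)\ell}$ tuples. So the count is too large with probability at most
$$\Big[2^{M+k}\big(CL^8(4+\varepsilon/2)^{-\alpha}\big)^{n/2}\Big]^\ell\le e^{-c\varepsilon M\ell}.$$
Choose $\ell$ large in terms of $\varepsilon$, and sum over $u$ and $j$. ∎

*Proof of Proposition 3.* We may assume that $X$ is isometric. We may also assume that Proposition 4 and Lemma 5 hold for every submatrix obtained by deleting at most $10N/L^{94}$ rows, since there are at most $e^{N/L^{93}}$ of these.

Let $x\in\mathcal S$ be optimally aligned, and let $R$ be the set of rows with more than $k$ errors. Its size $n_R$ is at most $10N/L^{94}$. Now realign $x$ optimally on the rows in $R^c$. By (F3), each row in $R^c$ then has at most $2k$ errors, and each row in $R$ has at least $k/2$. The total number of errors is still at least $E_2$.

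If $R^c$ contains at least $E_1$ errors, Proposition 4 gives $\|D\|^2\ge\kappa NE_1$.

Otherwise $R$ contains at least $E_2/2$ errors, so $n_R\ge E_2/(2M)$. Fix $R$, $B=X_{R^c}$ and $\Delta_{R^c}$. Let $P$ be the top projection of $\Delta_{R^c}$ at level $\zeta^2/(16M)$. Its rank is $r\le64N/L^{99}$. For $i\in R$,
$$D_{R^ci}=B\delta_i+\Delta_{R^c}x_i,\qquad\|P^\perp\Delta_{R^c}x_i\|\le\zeta/4.$$

If $\|D_{R^ci}\|\le\zeta/4$, then $B\delta_i$ lies within $\zeta$ of a point of a fixed net in the range of $P$, of size $e^{CLr}$. A ternary vector with $j$ nonzero entries is a flip of $X_i$ with probability $2^{-j}$. By Lemma 5, the probability that $X_i$ admits any such flip $\delta_i$ with $|\delta_i|\ge k/2$ is at most
$$e^{CLr}M2^{-k/4}\le e^{-ck}.$$

These events are independent over $i\in R$. At least half of them occur with probability at most $2^Ne^{-ckn_R/2}$. There are at most $2^Ne^{CLE_1}$ choices of $(R,\Delta_{R^c})$, and $kn_R\ge N^2/L^{108}$ is much larger than $LE_1$. So w.h.p., for every choice, at least half of the rows in $R$ satisfy $\|D_{R^ci}\|>\zeta/4$. This gives $\|D\|^2\ge n_R\zeta^2/32$.

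In both cases, for large $\alpha$,
$$\|D\|^2\ge N\zeta^2/L^{102}\ge N^3(4+3\varepsilon/4)^{-\alpha}.\qquad∎$$
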